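# The Arc-Packing Bound for Capacitated Vehicle Routing: A Proof of Pseudo-Polynomial Solvability without Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *arc-packing* relaxation of the Capacitated Vehicle Routing Problem is a linear program with exponentially many variables. Letchford and Salazar-González showed that, for positive integer demands, it can be solved in pseudo-polynomial time. Their proof uses duality, a pricing algorithm and the equivalence of separation and optimization. We give a direct proof that uses none of these. By the classical arc-flow technique, the relaxation is equivalent to one explicit linear program with $O(n^3Q)$ variables and constraints, where $n$ is the number of customers and $Q$ is the vehicle capacity. The only result taken on trust in this proof is that linear programming is solvable in polynomial time. The argument extends to the strongest relaxation of those authors, and we also verify their dominance results from the definitions.

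**Keywords:** vehicle routing, linear programming, extended formulations.

## 1 Introduction

In the *Capacitated Vehicle Routing Problem* (CVRP), which goes back to Dantzig and Ramser [4], vehicles of integer capacity $Q$ serve $n$ customers from one depot. Customer $i$ has an integer demand $q_i$ with $0<q_i\le Q$. One seeks round trips from the depot, of least total cost, that visit every customer exactly once and overload no vehicle.

Letchford and Salazar-González [12] studied lower bounds for the CVRP that can be computed in pseudo-polynomial time. They introduced the *arc-packing* formulation `AP` and its combination `nSP+AP` with set partitioning. Their main theorem [12, Theorem 2] says that the linear programming (LP) relaxation of `AP` can be solved in pseudo-polynomial time. They extended it to `nSP+AP`, which dominates the other pseudo-polynomial relaxations in their study.

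Their proof has three layers. First, `AP` is exchanged for an "explicit master", which is justified by a reformulation lemma and a result of Poggi and Uchoa [15]. Second, LP duality and the ellipsoid-based theorem of Grötschel, Lovász and Schrijver [7] reduce the task to a pricing problem. Third, pricing is expressed as a multiple-choice knapsack problem, converted to an ordinary knapsack problem, and solved by dynamic programming.

We keep only the knapsack state graph. The variables of `AP` correspond to paths in such graphs, and the LP depends only on the total weight of the paths through each edge. These totals can therefore serve as the variables, and the LP becomes small enough to write down in full. This change of variables is a known technique (see Subsection 2.4). Our contribution is to observe that it replaces all three layers.

Section 2 recalls the formulations and the related work. Section 3 constructs the small LPs, Section 4 derives the theorems of [12], and Section 5 concludes. The proof of the main theorem consists of Subsection 3.1 and the paragraph that follows the statement of Theorem 2.

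As in [12], the fleet is unlimited and the costs may be asymmetric. The depot is node $0$, with $q_0=0$, and $V_c=\{1,\dots,n\}$. The arc set $A$ consists of the ordered pairs $(i,j)$ of distinct nodes with $q_i+q_j\le Q$, and $A_c$ consists of the arcs that avoid the depot. Arc $a$ has a positive rational cost $c_a$. The sets of arcs leaving and entering a node set $U$ are $\delta^+(U)$ and $\delta^-(U)$. For a vector $v$ and an index set $B$, we write $v(B)=\sum_{b\in B}v_b$, and $\chi^B$ is the incidence vector of $B$. We put $\Pi=\{P\subseteq V_c:q(P)\le Q\}$. *Pseudo-polynomial time* means time polynomial in $n$, $Q$ and the encoding length of $c$. To *solve* an LP is to list the non-zero entries of an exact optimal solution.

## 2 Literature Review

From now on, the name of a formulation stands for its LP relaxation. Each one minimizes $c^Tx$ over non-negative variables, subject to the degree equations

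$$x(\delta^+(i))=x(\delta^-(i))=1\qquad(i\in V_c)\tag{1}$$

and further constraints. Upper bounds of 1 are omitted, because (1) gives $x\le 1$ and every other variable below is at most some $x_a$. We set $x_{ij}=0$ when $(i,j)\notin A$.

### 2.1 Valid inequalities and set partitioning

Let $\alpha\in\mathbb R^n_+$ and $\beta>0$ satisfy $\alpha(P)\le\beta$ for all $P\in\Pi$. The associated *knapsack large multistar* (KLM) inequalities [10] are

$$\beta\,x(\delta^+(U))\ \ge\ \alpha(U)+\sum_{k\in V_c\setminus U}\alpha_k\sum_{i\in U}(x_{ik}+x_{ki})\qquad(U\subseteq V_c).\tag{2}$$

The choice $(\alpha,\beta)=(q,Q)$ gives the generalized large multistar inequalities, which imply the fractional capacity inequalities $x(\delta^+(U))\ge q(U)/Q$. The choice $(\alpha,\beta)=(\chi^{\{k\}},1)$ with $k\in U$ gives the *subtour elimination* (SE) inequalities

$$x(\delta^+(U))\ge1\qquad(\emptyset\ne U\subseteq V_c).\tag{3}$$

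A *route* is a closed walk that leaves the depot once and has total demand at most $Q$, repeated visits being counted each time. It is *elementary* if it repeats no customer. Let $b_{ar}$ be the number of times that route $r$ uses arc $a$, and consider

$$x_a=\sum_r b_{ar}z_r\qquad(a\in A).\tag{4}$$

Substituting (4) into (1) yields the set partitioning equations. The relaxation (1), (4) is called `SPE` when $r$ ranges over elementary routes [2], and `nSP` when $r$ ranges over all routes [6]. Adding (3) to `nSP` gives `nSP+SE`.

### 2.2 Multi-commodity flow formulations

The relaxation `MCF2b` of [11] has variables $f_a^k$ and $g_a^k$, representing travel along arc $a$ before and after the visit to customer $k$. Besides (1), it imposes the following for all distinct $k,l\in V_c$ and all $a=(i,j)\in A$:

$$f^k(\delta^+(0))=f^k(\delta^-(k))=g^k(\delta^+(k))=g^k(\delta^-(0))=1,\tag{5}$$

$$f^k(\delta^-(0))=f^k(\delta^+(k))=g^k(\delta^-(k))=g^k(\delta^+(0))=0,\tag{6}$$

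$$f^k(\delta^-(l))=f^k(\delta^+(l))=g^l(\delta^-(k))=g^l(\delta^+(k)),\tag{7}$$

$$\sum_{p\in V_c\setminus\{i,j\}}q_p(f_a^p+g_a^p)\le(Q-q_i-q_j)x_a,\tag{8}$$

$$f_a^k+g_a^k\le x_a.\tag{9}$$

The stronger relaxation `MCF2K` has, for each $a=(i,j)\in A_c$, an extra variable $\sigma_a^P$ for every $P\in\Pi$ containing $i$ and $j$, and the extra equations

$$x_a=\sum_P\sigma_a^P,\qquad f_a^k+g_a^k=\sum_{P\ni k}\sigma_a^P\quad(k\in V_c\setminus\{i,j\}).\tag{10}$$

### 2.3 The arc-packing formulation

A vehicle on arc $a=(i,j)$ has served some set $S$ of customers and has yet to serve some set $T$. Accordingly, let $\mathcal F_a$ be the set of pairs $(S,T)$ of disjoint subsets of $V_c$ such that $q(S)+q(T)\le Q$ and

$$\begin{cases}i\in S&\text{if }i\ne0,\\ S=\emptyset&\text{if }i=0,\end{cases}\qquad\qquad\begin{cases}j\in T&\text{if }j\ne0,\\ T=\emptyset&\text{if }j=0.\end{cases}\tag{11}$$

Write $f_a=(f_a^k)_{k\in V_c}$ and $g_a=(g_a^k)_{k\in V_c}$. The relaxation `AP` consists of (1), (7) and

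$$(x_a,f_a,g_a)=\sum_{(S,T)\in\mathcal F_a}\Phi_a^{ST}\,(1,\chi^T,\chi^S),\qquad\Phi_a\ge0\qquad(a\in A).\tag{12}$$

Here $x$, $f$ and $g$ merely abbreviate sums of $\Phi$ variables. Writing those sums out gives exactly the master problem of [12, Subsection 3.1]. Adding (4), over all routes, gives `nSP+AP`.

### 2.4 Arc-flow formulations

Shapiro [17] treated the knapsack problem as a network problem. Wolsey [20] and Valério de Carvalho [19] used knapsack networks to model cutting and packing problems, and Martin, Rardin and Campbell [13] showed how to turn a wide class of dynamic programs into LPs. Carr and Lancia [3] and Lancia and Serafini [9] developed compact LPs as a substitute for separation and pricing. The equivalence of path and arc-flow models is discussed in general in [5, 16, 22].

Our construction is an instance of this method, although we know of no earlier application to `AP`. We prove the one fact about it that we need.

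## 3 Relaxations of Pseudo-Polynomial Size

We remove the $\Phi$ variables in Subsection 3.1. The route variables and the SE inequalities are handled in Subsection 3.2.

### 3.1 Arc packings as paths

A *network* is a finite acyclic directed multigraph with a node $s$ that no edge enters and another node $t$ that no edge leaves. (We reserve the word "arc" for members of $A$.) A *flow* in it is a non-negative vector on the edges whose inflow equals its outflow at every node other than $s$ and $t$. We start with the acyclic case of flow decomposition (see, e.g., [1]).

**Lemma 1** *The flows in a network with $m$ edges are exactly the non-negative combinations of incidence vectors of $s$–$t$ paths. Given a flow, one can find such a combination, with at most $m$ paths, using $O(m^2)$ comparisons and subtractions.*

**Proof.** Every such combination is a flow. Conversely, given a non-zero flow, take a maximal path of edges with positive flow. By maximality and acyclicity, its first node has no inflow and its last node has no outflow, so these nodes are $s$ and $t$. Subtract the smallest value on the path from each of its edges. What remains is a flow with fewer positive edges, so at most $m$ such steps reduce it to zero. $\square$

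Now fix $a=(i,j)\in A$. We build a network $D_a$ that goes through the customers in numerical order, puts each in $S$, in $T$ or in neither, and records the demand accumulated. Its nodes are $s=(0,0)$ and the pairs $(k,d)$ with $k\in V_c$ and $d\in\{0,\dots,Q\}$. For each $k\in V_c$, *stage $k$* consists of the following edges out of every node $(k-1,d)$:

- an unlabelled edge to $(k,d)$;
- if $d+q_k\le Q$, two edges to $(k,d+q_k)$, one labelled $S_k$ and one labelled $T_k$.

To enforce (11), we delete some edges. If $i\ne0$, we keep in stage $i$ only the edges labelled $S_i$. If $i=0$, we delete all edges labelled $S_1,\dots,S_n$. We treat $j$ and the $T$ labels in the same way. Finally, we merge the nodes $(n,d)$ into one node $t$.

Consider the following replacement for (12). For every $a\in A$, we require a flow $y^a$ in $D_a$ with

$$\begin{aligned}x_a&=y^a(\text{edges leaving }s),\\ f_a^k&=y^a(\text{edges labelled }T_k)&&(k\in V_c),\\ g_a^k&=y^a(\text{edges labelled }S_k)&&(k\in V_c).\end{aligned}\tag{13}$$

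**Lemma 2** *A triple $(x,f,g)$ satisfies (12) for some $\Phi$ if and only if it satisfies (13) for some flows $y^a$. The weights in any path decomposition of $y^a$ can be taken as $\Phi_a$.*

**Proof.** An $s$–$t$ path in $D_a$ uses one edge per stage, so its labels describe two disjoint sets $S$ and $T$, which in turn determine the path. Given disjoint sets $S$ and $T$, all the edges needed for their path are present exactly when $q(S)+q(T)\le Q$ and (11) holds. So the paths correspond bijectively to the members of $\mathcal F_a$. The linear map in (13) sends the incidence vector of the path for $(S,T)$ to $(1,\chi^T,\chi^S)$. Now apply Lemma 1. $\square$

### 3.2 Routes and subtours

For routes we use the familiar capacity-indexed network (see, e.g., [5, 14]). Its nodes are $s$, $t$ and the pairs $(i,d)$ with $i\in V_c$ and $d\in\{q_i,\dots,Q\}$. It has $O(n^2Q)$ edges:

- $s\to(j,q_j)$, labelled $(0,j)$;
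- $(i,d)\to(j,d+q_j)$, labelled $(i,j)$, whenever $(i,j)\in A_c$ and $d+q_j\le Q$;
- $(i,d)\to t$, labelled $(i,0)$.

The network is acyclic because demands are positive. Reading the labels along a path gives a bijection from $s$–$t$ paths to routes, and the path for $r$ has $b_{ar}$ edges labelled $a$. By Lemma 1, equations (4) over all routes hold for some $z\ge0$ if and only if some flow $w$ in this network satisfies

$$x_a=w(\text{edges labelled }a)\qquad(a\in A).\tag{14}$$

Again, $z$ is obtained by decomposing $w$.

For the SE inequalities we follow Wong [21]. By the max-flow min-cut theorem, $x\ge0$ satisfies (3) if and only if one unit can be sent from any given customer to the depot under capacities $x$. That is, there must exist vectors $h^k\in\mathbb R^A$ with

$$0\le h^k\le x,\qquad h^k(\delta^+(l))-h^k(\delta^-(l))=\chi^{\{k\}}_l\qquad(k,l\in V_c).\tag{15}$$

## 4 Theoretical Results

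Subsection 4.1 compares the bounds, and Subsection 4.2 shows how to compute them. The two subsections are independent.

### 4.1 The strength of the relaxations

The results of this subsection, and the maps $\Phi\mapsto\sigma$ and $z\mapsto\Phi$ used in their proofs, are from [12], where parts of the verification are delegated to [11]. We check them directly so that the account is complete.

**Proposition 1** *If $(x,f,g,\Phi)$ is feasible for `AP`, then $(x,f,g)$ extends to a feasible solution of `MCF2K`.*

**Proof.** Conditions (11) and (12), with the disjointness of $S$ and $T$, give (6) and also

$$f^k_a=x_a\quad(a\in\delta^-(k)),\qquad g^k_a=x_a\quad(a\in\delta^+(k)).\tag{16}$$

Hence $f^k(\delta^-(k))=g^k(\delta^+(k))=1$ by (1). By (7), both $f^k$ and $g^k$ are conserved at every other customer. So $f^k$ sends one unit from $0$ to $k$, and $g^k$ sends one unit from $k$ to $0$. Together with (6), this gives (5). The homogeneous inequalities (8) and (9) hold for each vector $(1,\chi^T,\chi^S)$ in (12), and therefore for $(x_a,f_a,g_a)$. Finally, (10) holds when $\sigma_a^P$ is the sum of the $\Phi_a^{ST}$ with $S\cup T=P$. $\square$

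**Corollary 1** *Every feasible solution of `AP` satisfies all the KLM inequalities (2), and in particular the SE inequalities (3).*

**Proof.** Since $\alpha(S)+\alpha(T)\le\beta$ for every $(S,T)\in\mathcal F_a$, summing (12) over $\delta^+(U)$ gives

$$\beta\,x(\delta^+(U))\ge\sum_{k\in V_c}\alpha_k\big(f^k(\delta^+(U))+g^k(\delta^+(U))\big).$$

Recall that $g^k$ sends one unit from $k$ to $0$. If $k\in U$, then $g^k(\delta^+(U))\ge1$. If $k\notin U$, then $g^k$ is conserved throughout $U$, and (16) gives

$$f^k(\delta^+(U))\ge\sum_{i\in U}x_{ik},\qquad g^k(\delta^+(U))=g^k(\delta^-(U))\ge\sum_{i\in U}x_{ki}.$$

Substituting these bounds yields (2). $\square$

Thus the bound from `nSP+AP` is at least as large as those from `AP`, `MCF2K`, `MCF2b`, `nSP+SE` and `nSP`. The next theorem shows that it is at most the bound from `SPE`.

**Theorem 1** *Every feasible solution $(x,z)$ of `SPE` extends to a feasible solution of `nSP+AP` with the same $x$, and hence the same cost.*

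**Proof.** Give non-elementary routes weight zero. Cutting an elementary route at one of its arcs $a$ splits its customers into an earlier set $S$ and a later set $T$, with $(S,T)\in\mathcal F_a$. Let $\Phi_a^{ST}$ be the total weight of the routes that use $a$ and split in this way. By (4), the first coordinate of (12) holds, and we define $f$ and $g$ by the remaining coordinates. Route $r$ contributes $z_r$ to each of the four terms in (7) if it visits both $l$ and $k$, in that order. Otherwise it contributes nothing to any of them. So (7) holds, while (1) and (4) hold by assumption. $\square$

### 4.2 Solving the relaxations

We use the fact that an explicitly given rational LP with a finite optimum can be solved exactly in time polynomial in its encoding length (see, e.g., [8]).

**Theorem 2** *For positive integer demands and rational costs, an optimal solution of `AP`, with $O(n^3Q)$ non-zero entries, can be computed in pseudo-polynomial time.*

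**Proof.** Minimize $c^Tx$ subject to (1), (7) and (13), where each $y^a$ is a flow in $D_a$. By Lemma 2, this LP has the same feasible triples $(x,f,g)$ as `AP`. It has an optimum, since sending one vehicle to each customer is feasible and $0\le x\le1$. There are $O(n^2)$ networks, each with $O(nQ)$ nodes and edges, so the LP has $O(n^3Q)$ variables and constraints. All constraint coefficients and right-hand sides lie in $\{0,\pm1\}$. We can therefore write it down and solve it in pseudo-polynomial time. Decomposing each $y^a$ by Lemma 1 then gives an optimal $\Phi$ with $O(nQ)$ non-zero entries per arc. $\square$

The other relaxations need no new idea.

**Proposition 2** *Under the same assumptions, optimal solutions of `nSP+AP` and `nSP+SE` can be computed in pseudo-polynomial time.*

**Proof.** For `nSP+AP`, add the flow $w$ and equations (14) to the LP above. For `nSP+SE`, take (1), the flow $w$, (14) and (15). By Section 3, each of these LPs has the same feasible vectors $x$ as the relaxation it replaces. They have $O(n^3Q)$ and $O(n^2Q+n^3)$ variables and constraints, respectively, again with constraint data in $\{0,\pm1\}$. Solve them as before, and recover $z$ and (in the first case) $\Phi$ by Lemma 1. $\square$

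We add two remarks.

- The number of arithmetic operations can be bounded by a polynomial in $n$ and $Q$ alone. Tardos [18] solves a rational LP in a number of arithmetic operations polynomial in the encoding length of its constraint matrix, working with numbers of size polynomial in the whole input. Our matrices have entries in $\{0,\pm1\}$ and dimensions $O(n^3Q)$, so it suffices to use her algorithm as the LP solver.
- The reformulations preserve the set of feasible $x$. They therefore remain exact when further linear constraints on $x$ are imposed, such as a limit on the fleet size.

## 5 Conclusion

The arc-packing relaxation is equivalent to an explicit LP of pseudo-polynomial size, and so is its combination with non-elementary set partitioning. This gives the solvability results of [12], including the recovery of optimal solutions in the original variables, from path decomposition and ordinary linear programming.

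We have run no experiments and make no claim about practical speed. The computations in [12] were slowed by primal degeneracy, and it would be interesting to know whether the flow model, whose edges could be generated dynamically as in [16], suffers less from it.
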